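# Phase Transitions in Spectral Partial Least Squares with Missing Data and Arbitrary Leverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-filled PLS-SVD estimates shared directions from the cross-covariance of two incomplete views. Gjølbye et al. located its recovery threshold for a rank-one signal and a column-orthogonal design of equal leverage. Their theorem needs a spectral condition, which they verified for nested Hadamard-type designs and conjectured for all incoherent equal-leverage designs. We prove this conjecture, and we establish the transition without assuming the spectral condition, equal leverage or orthogonality. The theorem covers any fixed number of components, entry-dependent design missingness, noisy designs and non-Gaussian response noise. Under equal leverage, convergence is uniform over all signal strengths, including the critical one. We also give explicit recovery curves for stratified designs and for a model with noise in both views. Unequal leverage can change the nature of the transition: one high-leverage sample can raise the threshold and make the overlaps jump.

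## 1 Introduction

PLS-SVD returns the leading singular vectors of the cross-covariance of a design and a response. When missing entries are replaced by zeros, the design mask enters both the signal and the noise. Gjølbye et al. [1] analyzed this effect in a rank-one regression model with a whitened design. They proved that the design-side overlap tends to a ceiling at high signal, and they derived a threshold and recovery curves at finite signal.

Their finite-signal theorem is conditional. It assumes equal sample leverage and a deterministic equivalent for the masked Gram matrix. When design entries are missing, they verify this hypothesis only for nested designs with entries $\pm1$, and they conjecture it for every incoherent orthogonal design of equal leverage. They also leave open unequal leverage, the critical point, several components, structured missingness and noise in both views.

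We replace their scalar system by the least solution of a matrix inequality, which exists for every design. This gives the following results.

- **General transition** (Theorems 3.3 and 3.4). We obtain deterministic thresholds, outliers and overlaps for incoherent observed designs with independent entries and signals of any fixed rank. No regularity of the spectral edge is assumed.
- **The conjecture** (Corollary 4.2). It holds with the entry bound $O(\log N)$ relaxed to $o(\sqrt N/\log^2N)$, which is optimal up to the logarithmic factor. Convergence is uniform in the signal strength, and the ceiling bounds the overlap at every signal strength.
- **Unequal leverage** (Theorems 4.1 and 4.3). We solve stratified designs explicitly and determine when one atypical sample makes the transition discontinuous.
- **Noise in both views** (Theorem 4.4). In the latent-factor model, each mask acts only as a loss of signal-to-noise ratio.

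## 2 Related work

**Spectral phase transitions.** Outlier transitions go back to [2], and we use the finite-rank resolvent method of [3]. For complete data, PLS-SVD is analyzed in [4, 5]. Discontinuous transitions are known in other models, where they come from a thin spectral edge [6] or from an eigenvalue crossing [7]. Theorem 4.3 is a crossing created by masking.

**Missing data.** The single-view problem is treated in [8, 9]. The closest work is [1]. We take from it the decomposition of the cross-covariance, the strategy of conditioning on the design, and the form of the rank-one outlier and overlap equations. Our additions are the deterministic identification of the design functionals for general designs, a treatment of irregular edges and of the critical point, the extension to finite rank, and the solutions in Section 4.

**Random-matrix tools.** Our probabilistic inputs are the intrinsic-freeness bounds of [13, 14] and the universality principle of [15]. The deterministic equation below is the variance-profile system of [10], taken on the real axis. The edge formula is Lehner's [11], and iteration under positivity constraints is studied in [17]. Explicit feasible points for Lehner's formula are used for spiked models in [14, 16]. Lemma C.2 follows that idea and controls the whole resolvent as well as the edge.

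## 3 Theory of PLS for general masked designs

### 3.1 Problem setup

Let $N\to\infty$ with $D_x/N\to c$ and $D_y/N\to\gamma$, where $c,\gamma\in(0,\infty)$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry.

Let $A\in\mathbb R^{N\times D_x}$ be the observed design, zero-filled and normalized. Its entries are independent, with means $P_{ki}$ and variances $\Sigma_{ki}$. The complete response is
$$Y_\star=\theta\sqrt N\,BV_0^\top+Z .$$
Here $\theta\ge0$ and the rank $r$ is fixed. The matrices $B\in\mathbb R^{N\times r}$ and $V_0\in\mathbb R^{D_y\times r}$ are deterministic, with $V_0^\top V_0=I$. The response mask $S_y$ has i.i.d. Bernoulli entries with fixed mean $\rho_y\in(0,1]$, and $A,S_y,Z$ are independent.

The estimator computes the ordered singular triples $(\sigma_j,\hat u_j,\hat v_j)$ of
$$C=\frac{A^\top(S_y\odot Y_\star)}{\sqrt{N\rho_y}} .$$
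For a deterministic unit vector $u_0$, set $R_x^2=(u_0^\top\hat u_1)^2$ and $R_y^2=\|V_0^\top\hat v_1\|^2$. Throughout, $s=\theta\sqrt{\rho_y}$.

**Assumption 3.1 (Scale and incoherence).**

1. $\|P\|$, $\|B\|$ and the row and column sums of $\Sigma$ are bounded by a constant $K$.
2. $\|A-P\|_{\max}\le\varepsilon_N$ almost surely, with $\varepsilon_N=o(\log^{-2}N)$.
3. $\|B\|_{\max}+\|V_0\|_{\max}\to0$.
4. The entries of $Z$ are i.i.d. from a fixed law with mean $0$, variance $1$ and a finite moment of some order greater than $4$.

For example, $A=S_x\odot X_\star/\sqrt N$ may have a different retention probability $p_{ki}$ for each entry. The conditions on $A$ hold if $\|p\odot X_\star\|$ and all row and column norms of $X_\star$ are $O(\sqrt N)$, and $\|X_\star\|_{\max}=o(\sqrt N/\log^2N)$. The case $D_x>N$ is allowed.

**The orthogonal model.** This is the model of [1] under weaker hypotheses. Take $r=1$, $V_0=v_0$ and $U=X_\star/\sqrt N$ with $U^\top U=I$. Put $B=Uu_0$ and $A=S_x\odot U/\sqrt\rho$, with fixed design retention $\rho=\rho_x\in(0,1)$. We require condition 4 and
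$$\|X_\star\|_{\max}=o(\sqrt N/\log^2N),\qquad \|Uu_0\|_\infty+\|v_0\|_\infty\to0 .$$
Then $P=\sqrt\rho\,U$ and $\Sigma_{ki}=(1-\rho)U_{ki}^2$, so Assumption 3.1 holds. The *leverage* of sample $k$ is $(UU^\top)_{kk}$.

### 3.2 Decomposing the cross-covariance

Define $G=A^\top A$, $a=A^\top B$ and $E=A^\top(S_y\odot Z)/\sqrt{N\rho_y}$.

**Proposition 3.2 (Decomposition, after [1]).** We have
$$C=s\,aV_0^\top+E+\theta\mathcal R,$$
where $\mathcal R$ does not depend on $\theta$ and $\|\mathcal R\|\to0$ in probability.

### 3.3 The deterministic equivalent

For a rectangular matrix $X$, let $H_X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Let $\mathcal S[L]$ be the diagonal matrix with entries $\mathcal S[L]_{ii}=\sum_j(H_\Sigma)_{ij}L_{jj}$. Consider the convex constraint
$$L\succ0,\qquad H_P+L^{-1}+\mathcal S[L]\preceq\xi I,\tag{1}$$
and let $\xi_N$ be the infimum of the $\xi$ for which it is feasible.

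For $\xi>\xi_N$, the constraint has a least solution $M(\xi)$. This solution is real, attains equality, and is the limit of the iteration $L\leftarrow(\xi I-H_P-\mathcal S[L])^{-1}$ started at $0$ (Appendix C). Split $M$ into blocks of sizes $N$ and $D_x$, and for $w=\xi^2$ put
$$
\begin{aligned}
\psi_N(w)&=N^{-1}\operatorname{Tr}(\xi M_{22}-I),&\qquad \Phi_N(w)&=B^\top(\xi M_{11}-I)B,\\
\Phi_N^\times(w)&=u_0^\top M_{21}B,&\Psi_N(w)&=\xi^{-1}u_0^\top M_{22}u_0 .
\end{aligned}
$$

Call a sequence of models *convergent* if $\xi_N^2\to w_G$ and these four functions have pointwise limits $\psi,\Phi,\Phi^\times,\Psi$ on $(w_G,\infty)$. This only gives names to the limits. The numbers $\xi_N$ are bounded and the functions are locally bounded and equicontinuous, so **every sequence satisfying Assumption 3.1 has a convergent subsequence**. We exclude the degenerate case $w_G=0$, in which $\|A\|\to0$.

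**Theorem 3.3 (Deterministic equivalent).** For a convergent sequence satisfying Assumption 3.1, $\lambda_{\max}(G)\to w_G$ in probability. The functions
$$N^{-1}\operatorname{Tr}G(w-G)^{-1},\quad a^\top(w-G)^{-1}a,\quad u_0^\top(w-G)^{-1}a,\quad u_0^\top(w-G)^{-1}u_0$$
converge in probability, locally uniformly on $\mathbb C\setminus[0,w_G]$, to analytic continuations of $\psi,\Phi,\Phi^\times,\Psi$ respectively.

### 3.4 The finite-signal transition

Define
$$T(w)=w(\gamma+\psi(w)),\qquad w_R=\inf\{w>w_G:T'(w)>0\},\qquad z_{\rm edge}^2=T(w_R+).$$
We call the edge *regular* if $w_R>w_G$. Let $\varphi_1(w)\ge\dots\ge\varphi_r(w)\ge0$ be the eigenvalues of $\Phi(w)$. The thresholds are
$$\theta_{c,j}=\sqrt{\frac{\gamma}{\rho_y\,\varphi_j(w_R+)}}\in[0,\infty],\qquad \theta_c=\theta_{c,1}.$$

**Theorem 3.4 (Finite-signal transition).** Take a convergent sequence satisfying Assumption 3.1. The following limits hold in probability.

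**(a)** If $\theta>\theta_{c,j}$, then $s^2\varphi_j(w)=\gamma$ has a unique root $w_j>w_R$, and $\sigma_j^2\to T(w_j)$. If $\varphi_j(w_j)$ is a simple eigenvalue with unit eigenvector $x$, then, with all functions evaluated at $w=w_j$,
$$(u_0^\top\hat u_j)^2\to\frac{wT'}{T}\,\frac{(\Phi^\times x)^2}{-x^\top\Phi'x},\qquad V_0^\top\hat v_j\hat v_j^\top V_0\to\frac{T'}{\gamma w}\,\frac{x^\top\Phi x}{-x^\top\Phi'x}\,xx^\top.\tag{2}$$

**(b)** If $\theta\le\theta_{c,j}$, then $\sigma_j\le z_{\rm edge}+o_P(1)$. If $\theta\le\theta_c$, then $\sigma_1\to z_{\rm edge}$.

**(c)** If $\theta<\theta_c$, then $R_y^2\to0$. If in addition $(w-w_R)\Psi(w)\to0$ as $w\downarrow w_R$, then $R_x^2\to0$. At a regular edge, both overlaps vanish for all $\theta\le\theta_c$.

**(d)** Suppose that $r=1$, $\Phi\not\equiv0$ and the edge is regular. Let $F_x(\theta),F_y(\theta)$ be the limits in (2) for $\theta>\theta_c$, and zero otherwise. These curves are continuous, and
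$$\sup_{\theta\ge0}\Big(|R_x^2-F_x(\theta)|+|R_y^2-F_y(\theta)|\Big)\to0 .$$

The condition on $\Psi$ in (c) says that $u_0$ has no macroscopic component on the top eigenvectors of $G$. Without it, $\hat u_1$ can correlate with $u_0$ even at $\theta=0$, as in spiked PCA.

None of the design functionals involves $\rho_y$. The law $\theta_c\propto\rho_y^{-1/2}$ of [1] therefore extends to every design and every component.

### 3.5 Proof outline

A monotonicity argument shows that a decreasing family of positive approximate solutions to a matrix Dyson equation is close to the true solution. If the family becomes singular at its left endpoint, that endpoint is the spectral edge. We apply this to the design and then, conditionally on the design, to the response noise. Finite-rank resolvent identities on the real axis give the outliers and overlaps. Each explicit result below follows by exhibiting one such family.

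## 4 Explicit recovery curves

### 4.1 Stratified designs and equal leverage

In the orthogonal model, split the rows of $U$ into a fixed number of blocks $U_j$. Suppose that $U_j^\top U_j=\beta_jI$ with fixed $\beta_j>0$, and that the leverages in block $j$ tend uniformly to $\ell_j$. This class contains the two-block example of [1], for which only the high-signal limit was known. Put
$$h(y)=\sum_j\frac{\beta_j}{1-(1-\rho)\ell_jy},\qquad W(y)=\frac1y+h(y)+\rho yh'(y).$$
The function $W$ is strictly convex between $0$ and the first pole of $h$. Let $y_G$ be its minimizer there.

**Theorem 4.1 (Stratified designs).** The sequence is convergent, with $w_G=W(y_G)$. At $w=W(y)$ with $0<y<y_G$,
$$\psi=c(yW-1),\qquad \Phi=h-1+\rho yh^2,\qquad \Phi^\times=\sqrt\rho\,yh,\qquad \Psi=y.\tag{3}$$
The edge is regular, so Theorem 3.4(d) applies. The curve $F_x$ increases strictly on $[\theta_c,\infty)$ to
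$$\kappa=\frac{\rho}{\rho+(1-\rho)\sum_j\beta_j\ell_j}.$$
In particular, $\sup_\theta R_x^2\le\kappa+o_P(1)$.

**Corollary 4.2 (The conjecture of [1]).** In the orthogonal model, suppose that all leverages tend uniformly to $c$. Then the deterministic-equivalent assumption of [1] holds, and the recovery curves of [1] hold uniformly in $\theta\ge0$. With $q=(1-\rho)c$ and $\omega=h-1$, the functionals are
$$W=(1+\omega)\Big(1+\rho\omega+\frac q\omega\Big),\quad \psi=\frac{\omega(1+\rho\omega)}{1-\rho},\quad \Phi=\frac{\omega(\rho+q+\rho\omega)}q,\quad \Phi^\times=\frac{\sqrt\rho\,\omega}q.\tag{4}$$

A Haar design independent of $u_0$ satisfies these hypotheses by concentration on the sphere. The counterexample in [1] has equal leverage and entries of size $\sqrt{D_x}$, so our entry bound can be improved by at most a factor $\log^2N$.

### 4.2 One high-leverage sample

Here $\theta_c,F_x,F_y$ and $\Phi(\omega)$ denote the equal-leverage quantities from (4), and $\omega_R$ is the coordinate of the corresponding $w_R$.

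**Theorem 4.3 (A discontinuous transition).** In the orthogonal model, let the first leverage tend to $\ell\in(c,1]$ and all others tend uniformly to $c$. Let $\omega_\ell$ be the positive root of
$$(\ell/c-1)\,\omega\,(1+\rho\ell\omega/q)=1.\tag{5}$$
If $\omega_\ell>\omega_R$, the overlaps converge to $F_x,F_y$ uniformly in $\theta$. If $\omega_\ell<\omega_R$, the threshold rises to
$$\theta_\ell=\sqrt{\frac{\gamma}{\rho_y\Phi(\omega_\ell)}}>\theta_c .$$
In that case both overlaps tend to zero for $\theta<\theta_\ell$, and to $F_x(\theta),F_y(\theta)$ for $\theta>\theta_\ell$. The jumps $F_x(\theta_\ell)$ and $F_y(\theta_\ell)$ are positive.

Such designs exist with bounded entries (Appendix F.2). For $\rho=1/2$, $c=1/10$, $\gamma=1$ and $\ell=1$, we get $\omega_\ell=1/15$ and $\omega_R\approx0.103$. The one sample raises the critical value of $\rho_y\theta^2$ from about $0.80$ to $9/7$, where the limit of $R_x^2$ jumps from $0$ to about $0.44$. So equal leverage for all but a vanishing fraction of samples would not suffice in Corollary 4.2.

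### 4.3 Noise in both views

Let $b,u_0,v_0$ be deterministic unit vectors whose largest absolute entries tend to zero. For fixed $\mu,\theta>0$, let
$$X_\star=\mu\sqrt N\,bu_0^\top+Z_x,\qquad Y_\star=\theta\sqrt N\,bv_0^\top+Z .$$
The noises are independent and satisfy Assumption 3.1(4). The views are masked independently with fixed retentions $\rho_x,\rho_y\in(0,1]$.

**Theorem 4.4 (Latent-factor model).** Put $t=\rho_x\mu^2$, $\zeta=s^2t+cs^2+\gamma t$ and
$$\Delta=\max\Big\{0,\ 1-\frac{c\gamma(1+c+\gamma)}{\zeta^2}-\frac{2c^2\gamma^2}{\zeta^3}\Big\}.$$
Then, in probability,
$$R_x^2\to\Delta\,\frac{\zeta}{\zeta+c}\,\frac{t}{t+c},\qquad R_y^2\to\Delta\,\frac{\zeta}{\zeta+\gamma}\,\frac{s^2}{s^2+\gamma}.$$

For complete Gaussian data, these are the formulas of [4] with perfectly aligned scores. The new content is that they survive masking of both views and non-Gaussian noise, with $\mu^2$ replaced by $\rho_x\mu^2$ and $\theta^2$ by $\rho_y\theta^2$.

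## 5 Conclusion

The threshold of zero-filled PLS-SVD is determined by the scores and by the mean and variance profile of the observed design, through the constraint (1). Equal leverage reduces this constraint to the scalar system of [1]. Unequal leverage changes the curves, and it can make the transition discontinuous. Appendix G lists what remains open.

## Appendix A. Notation and cited results

Let $H_0,\Lambda_1,\dots,\Lambda_n$ be Hermitian $d\times d$ matrices, and put $\mathcal T[L]=\sum_i\Lambda_iL\Lambda_i$. For a free semicircular family $(\mathfrak s_i)$ with trace $\tau$, let $\mathfrak H=H_0\otimes1+\sum_i\Lambda_i\otimes\mathfrak s_i$. The *edge* and the *solution* of the pair $(H_0,\mathcal T)$ are
$$\xi_*=\max\operatorname{spec}\mathfrak H,\qquad M(z)=(\mathrm{id}\otimes\tau)(z-\mathfrak H)^{-1}.$$
For real $\xi>\xi_*$, the spectral theorem gives
$$M\succ0,\qquad M'\prec0,\qquad \|M^{(k)}(\xi)\|\le k!\,(\xi-\xi_*)^{-k-1}.\tag{6}$$
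We use four results from the literature.

**(F1)** (Lehner [11]; see [14, (1.6)].) $\xi_*=\inf_{L\succ0}\lambda_{\max}(H_0+L^{-1}+\mathcal T[L])$.

**(F2)** (Dyson equation [11, 12].) $H_0+M(z)^{-1}+\mathcal T[M(z)]=zI$ for $\operatorname{Im}z>0$, and by continuity for real $z>\xi_*$.

For the other two, let $H=H_0+\sum_i\chi_i\Lambda_i$. The $\chi_i$ are independent, real, centered and of unit variance, with $|\chi_i|\,\|\Lambda_i\|\le\varrho$. Put $\sigma^2=\|\sum_i\Lambda_i^2\|$ and $v^2=\sup_{\|Y\|_F=1}\sum_i|\operatorname{Tr}\Lambda_iY|^2$. Implied constants are universal.

**(F3)** ([14, Theorems 2.2 and 2.4], the latter from [15].) With probability at least $1-2/d$,
$$|\lambda_{\max}(H)-\xi_*|\lesssim\sqrt{v\sigma}\log^{3/4}d+v\log^{1/2}d+\varrho^{1/3}\sigma^{2/3}\log^{2/3}d+\varrho\log d .$$

**(F4)** ([13, Theorem 2.8] and resolvent universality in [15].) For $\eta=\operatorname{Im}z>0$,
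$$\|\mathbb E(z-H)^{-1}-M(z)\|\lesssim v^2\sigma^2\eta^{-5}+(\varrho\sigma^2+\varrho^3\log d)\eta^{-4}.$$

Applied entry by entry, (F1) and (F3) give $\|A\|=O_P(1)$ for any $A$ satisfying Assumption 3.1(1)–(2).

## Appendix B. The reduction

In both lemmas, $S$ has i.i.d. Bernoulli entries with fixed mean $p>0$, and $S-p$ is taken entrywise.

**Lemma B.1 (Mask fluctuation).** If $b,v$ have bounded Euclidean norms and $\|b\|_\infty+\|v\|_\infty\to0$, then $\|(S-p)\odot bv^\top\|\to0$ in probability.

*Proof.* Call the matrix $X$. A term $X_{ki}X_{kj}X_{lj}X_{li}$ of $\operatorname{Tr}(X^\top X)^2$ has mean zero unless $k=l$ or $i=j$. Hence
$$\mathbb E\|X\|^4\le\|b\|_4^4\|v\|_2^4+\|b\|_2^4\|v\|_4^4\to0 .\qquad\square$$

*Proof of Proposition 3.2.* Expanding $C$ gives $\mathcal R=\rho_y^{-1/2}A^\top((S_y-\rho_y)\odot BV_0^\top)$. Apply Lemma B.1 to each of the $r$ components and use $\|A\|=O_P(1)$. $\square$

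**Lemma B.2 (Truncation).** Under Assumption 3.1(4), $S\odot Z/\sqrt{Np}=\Theta+o_P(1)$ in operator norm. Here $\Theta$ has i.i.d. centered entries of variance $1/N$, bounded by $O(N^{-\delta})$ for some $\delta>0$.

*Proof.* Let $Z_{11}$ have a finite moment of order $m>4$, and choose $\beta\in(2/m,1/2)$. The truncated matrix $\tilde Z_{kj}=Z_{kj}1_{|Z_{kj}|\le N^\beta}$ equals $Z$ with probability $1-O(N^{2-\beta m})$. Its entries have mean $m_N=O(N^{-\beta(m-1)})=o(N^{-1})$ and variance $\varsigma_N^2\to1$.

Put $\Theta=S\odot(\tilde Z-m_N)/(\varsigma_N\sqrt{Np})$. On the event $\tilde Z=Z$, the error is at most $|\varsigma_N-1|\,\|\Theta\|+O(|m_N|\sqrt N)$, and $\|\Theta\|=O_P(1)$. $\square$

## Appendix C. The deterministic analysis

**Lemma C.1 (Comparison).** Let $L,\tilde L\succ0$ satisfy $L^{-1}+\mathcal T[L]\succeq\tilde L^{-1}+\mathcal T[\tilde L]$. If some $J\succeq0$ satisfies $J\succ L\mathcal T[J]L$, then $L\preceq\tilde L$.

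*Proof.* Put $X=L-\tilde L$, so that $\tilde L^{-1}\preceq L^{-1}+\mathcal T[X]$. Multiply by $L$ on both sides and use $L\tilde L^{-1}L\succeq2L-\tilde L$. This gives $X\preceq L\mathcal T[X]L$.

The hypothesis gives $J\succ0$ and $L\mathcal T[J]L\preceq(1-\delta)J$ for some $\delta\in(0,1)$. Let $t\ge0$ be minimal with $X\preceq tJ$. Then $X\preceq t(1-\delta)J$, so $t=0$. $\square$

Differentiating (F2) shows that $J=-M'$ satisfies $J-M\mathcal T[J]M=M^2$. Hence, for $\xi>\xi_*$, the matrix $M(\xi)$ is the least $L\succ0$ with $H_0+L^{-1}+\mathcal T[L]\preceq\xi I$. The iterates of $L\mapsto(\xi-H_0-\mathcal T[L])^{-1}$ from $0$ increase and stay below $M(\xi)$. Their limit is a solution, so it equals $M(\xi)$.

The map $\mathcal S$ has the required form. For each entry $(k,i)$, take $X=e_ke_{N+i}^\top$ and the two coefficients
$$\sqrt{\Sigma_{ki}/2}\,(X+X^\top),\qquad \mathrm i\sqrt{\Sigma_{ki}/2}\,(X-X^\top).$$
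Constraint (1) is invariant under complex conjugation, so its least solution is real. Taking traces in (1), and separately taking $L=I$, gives $0\le\xi_N\le2K+1$. Together with (6), this proves the deterministic claims of Section 3.3.

**Lemma C.2 (Stability).** Let $(H_0,\mathcal T)$ depend on $N$, with $\|\mathcal T[I]\|$ bounded. Fix $\xi_0$. Suppose that on each compact subinterval of $(\xi_0,\infty)$, for large $N$, there is a nonincreasing $C^2$ family $L(\xi)\succ0$ with $L^{-1},L,L',L''$ bounded uniformly in $N$. Suppose also that the defect
$$\mathcal E(\xi)=H_0+L(\xi)^{-1}+\mathcal T[L(\xi)]-\xi I$$
tends to zero in norm for every $\xi>\xi_0$.

1. Then $\limsup\xi_*\le\xi_0$, and $\|M(\xi)-L(\xi)\|\to0$ for every $\xi>\xi_0$.
2. Suppose further that $x_N^*L(\xi)x_N\to f(\xi)$ for some unit vectors $x_N$, where $f$ is not Lipschitz on $(\xi_0,\xi_0+1)$. Then $\xi_*\to\xi_0$.

*Proof.* By (F1), $\xi_*\le\xi+\|\mathcal E(\xi)\|$, which gives the bound on the edge.

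Since $\mathcal E''$ is locally bounded and $\mathcal E\to0$ pointwise, finite differences give $\mathcal E'\to0$. For $J=-L'\succeq0$ and large $N$,
$$J-L\mathcal T[J]L=L(I+\mathcal E')L\succ0 .$$
Fix $0<\delta<(\xi-\xi_0)/2$. Once $\|\mathcal E(\xi)\|\le\delta$, minimality of $M$ and Lemma C.1 give
$$M(\xi+\delta)\preceq L(\xi)\preceq M(\xi-\delta).$$
The matrix $M(\xi)$ lies between the same two bounds, and they differ by $O(\delta)$ by (6). This proves part 1.

If $\xi_*\le\xi_0-\delta$ along a subsequence, then $M$ is $\delta^{-2}$-Lipschitz on $(\xi_0,\infty)$ along it. By part 1, so is $f$. This proves part 2. $\square$

## Appendix D. The design and the response noise

### D.1 Concentration of the resolvent

**Lemma D.1.** Let $X=X_0+O^\top\Theta$, with all dimensions of order $N$ and with $X_0,O$ real, deterministic and of bounded norm. Let $\Theta$ have independent centered entries bounded by $\varepsilon=o(\log^{-2}N)$, whose variances have bounded row and column sums. Take
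$$H_0=H_{X_0},\qquad \mathcal T[L]=\mathbb E[H_{O^\top\Theta}LH_{O^\top\Theta}],$$
and suppose that $\xi_*\to\xi_0$. Then $\|X\|\to\xi_0$ in probability. For $\xi>\xi_0$ and real deterministic $\Omega$ of bounded nuclear norm,
$$\operatorname{Tr}\Omega\big((\xi-H_X)^{-1}-M(\xi)\big)\to0\quad\text{in probability}.$$

*Proof.* For $i=(k,j)$, put $\Gamma_i=H_{O^\top e_ke_j^\top}$. For a nonnegative array $t$, let $m(t)$ be its largest row or column sum. Direct computation gives
$$\|\Gamma_i\|\le\|O\|,\qquad \sum_i|\operatorname{Tr}\Gamma_iY|^2\le2\|O\|^2\|Y\|_F^2,\qquad \Big\|\sum_it_i\Gamma_i^2\Big\|\le\|O\|^2m(t).\tag{7}$$
Thus $\sigma=O(1)$ and $v,\varrho=O(\varepsilon)$. By (F3), $\|X\|\to\xi_0$. By (F4), $\mathbb ER-M(z)\to0$ for $R=(z-H_X)^{-1}$ and fixed $z=\xi+\mathrm i\eta$ with $\eta>0$.

Now resample entry $i$. It changes by some $\delta_i$ with $|\delta_i|\le2\varepsilon$, and the new resolvent satisfies
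$$R^{(i)}-R=\delta_iR\Gamma_iR+\delta_i^2R\Gamma_iR^{(i)}\Gamma_iR .$$
Let $x,y$ be unit vectors. Apply the second bound of (7), with $Y=Ryx^\top R$, to the first term, and the other two bounds to the second term. This gives
$$\sum_i|x^\top(R^{(i)}-R)y|^2\le C_\eta\,\varepsilon^2\big(1+m((\delta_i^2)_i)\big).$$
Each row or column sum of $(\delta_i^2)$ has bounded mean and independent terms in $[0,4\varepsilon^2]$. Chernoff's bound gives $\mathbb E\,m((\delta_i^2)_i)=O(1+\varepsilon^2\log N)$. By the Efron–Stein inequality, $\operatorname{Var}(x^\top Ry)=O_\eta(\varepsilon^2)$ uniformly in $x,y$. The singular value decomposition of $\Omega$ then gives the claim at $z$.

With probability tending to one, both $R$ and $M$ change by $O(\eta)$ in norm between $z$ and $\xi$. Let $N\to\infty$ and then $\eta\downarrow0$. $\square$

### D.2 Proof of Theorem 3.3

Take $X_0=P$, $O=I$ and $\Theta=A-P$. Then $\mathcal T[L]=\mathcal S[L]+H_\Sigma\odot L^\top$. For Hermitian $L$, Cauchy–Schwarz gives
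$$\|H_\Sigma\odot L^\top\|\le\max_i\sum_j(H_\Sigma)_{ij}|L_{ij}|\le\varepsilon_N\sqrt K\,\|L\|.$$
So the solution of either of the pairs $(H_P,\mathcal S)$ and $(H_P,\mathcal T)$ has vanishing defect for the other.

Apply Lemma C.2(1) in both directions, along subsequences on which both edges converge. It shows that the edge of $(H_P,\mathcal T)$ tends to $\sqrt{w_G}$, and that the two solutions differ by $o(1)$ above it. Lemma D.1 gives $\lambda_{\max}(G)\to w_G$.

For $R=(\xi-H_A)^{-1}$ and $w=\xi^2$,
$$R_{22}=\xi(w-G)^{-1},\qquad R_{21}=(w-G)^{-1}A^\top,\qquad \xi R_{11}-I=A(w-G)^{-1}A^\top .$$
Lemma D.1 therefore gives the four limits at each real $w>w_G$.

The four random functions are Stieltjes transforms of measures with bounded total variation and support in $[0,w_G+o_P(1)]$. Any subsequence has a further subsequence on which $\lambda_{\max}(G)$ and the values at all rational $w>w_G$ converge almost surely. There the measures converge weakly, because the transforms determine the limit. Locally uniform convergence follows. $\square$

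This argument also gives the representations
$$\psi(w)=\int\frac{\lambda\,d\nu(\lambda)}{w-\lambda},\qquad \begin{pmatrix}\Psi&\Phi^\times\\\Phi^{\times\top}&\Phi\end{pmatrix}(w)=\int\frac{d\pi(\lambda)}{w-\lambda}.\tag{8}$$
Here $\nu$ is a positive measure and $\pi$ is a positive semidefinite matrix measure, both on $[0,w_G]$. We record two consequences.

- The derivative $T'=\gamma-\int\lambda^2(w-\lambda)^{-2}d\nu$ is nondecreasing and tends to $\gamma$. So $z=\sqrt{T(w)}$ maps $(w_R,\infty)$ increasingly onto $(z_{\rm edge},\infty)$, and $z_{\rm edge}>0$. At a regular edge, $T'(w_R)=0$.
- The matrix $w\Phi(w)$ is nonincreasing. So each $w\varphi_j(w)$ is nonincreasing, and $\varphi_j$ tends to zero and decreases strictly wherever it is positive.

From now on, $z$ and $w$ are related by $z^2=T(w)$.

### D.3 The response noise

**Proposition D.2.** In probability, $\|E\|\to z_{\rm edge}$. For $z>z_{\rm edge}$, put
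$$L(z)=\operatorname{diag}\Big(\frac wz(w-G)^{-1},\ \frac z{\gamma w}I_{D_y}\Big).$$
If $x,y$ are functions of $A$ with norms $O_P(1)$, then $x^\top((z-H_E)^{-1}-L(z))y\to0$ in probability.

*Proof.* Pass to a subsequence on which Theorem 3.3 holds almost surely, and condition on $A$. By Lemma B.2, we may replace $E$ by $A^\top\Theta$. For the corresponding pair, $H_0=0$ and
$$\mathcal T[\operatorname{diag}(L_1,L_2)]=N^{-1}\operatorname{diag}\big((\operatorname{Tr}L_2)\,G,\ (\operatorname{Tr}GL_1)\,I\big).$$
Since $z^2=w(\gamma+\psi)$, the defect of $L(z)$ is
$$\operatorname{diag}\Big(\frac zw\Big(\frac{D_y}{\gamma N}-1\Big)G,\ \ \frac wz\big(N^{-1}\operatorname{Tr}G(w-G)^{-1}-\psi(w)\big)I\Big),$$
which tends to zero. The ratio $z/w=\sqrt{(\gamma+\psi)/w}$ decreases in $z$, and the upper block of $L$ is $(z-(z/w)G)^{-1}$. So $L$ is decreasing and Lemma C.2(1) applies.

We check Lemma C.2(2) as $z\downarrow z_{\rm edge}$. At a regular edge, $dw/dz=2z/T'\to\infty$, so the lower block is not Lipschitz. If $w_R=w_G$, test the upper block on a top eigenvector of $G$. The limit is $w/(z(w-w_G))$, which is unbounded. In both cases $\xi_*\to z_{\rm edge}$, and Lemma D.1 completes the proof. $\square$

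## Appendix E. The finite-signal proof

The limits in Proposition 3.2, Theorem 3.3 and Proposition D.2 do not involve $\theta$. Given any subsequence, pass to a further one on which they hold almost surely, for rational $z$ and for the columns of $u_0,a,V_0$. Equicontinuity extends them to all $z>z_{\rm edge}$. Fix such a realization. The rest of the proof is deterministic.

We allow signal strengths $\theta_N\to\theta<\infty$, and put $s_N=\theta_N\sqrt{\rho_y}$ and $\bar C=s_NaV_0^\top+E$. For parts (a)–(c), we use only that $\|C-\bar C\|\to0$.

### E.1 Singular values

Set
$$\mathbf U=\operatorname{diag}(a,V_0),\qquad \mathbf J=\begin{pmatrix}0&I_r\\I_r&0\end{pmatrix},\qquad R=(z-H_E)^{-1}.$$
Then $H_{\bar C}=H_E+s_N\mathbf U\mathbf J\mathbf U^\top$. For $z>z_{\rm edge}$ and large $N$, we have $R\succ0$ and
$$\mathbf U^\top R\mathbf U\to\operatorname{diag}(m_1,m_2I),\qquad m_1=\frac wz\Phi(w),\quad m_2=\frac z{\gamma w}.$$

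By Sylvester's law of inertia, the number of singular values of $\bar C$ above $z$ equals the number of eigenvalues above $1$ of $s_NR^{1/2}\mathbf U\mathbf J\mathbf U^\top R^{1/2}$. Its nonzero eigenvalues are those of $s_N\mathbf J\mathbf U^\top R\mathbf U$. The eigenvalues of this $2r\times2r$ matrix converge to $\pm\sqrt{s^2\varphi_j(w)/\gamma}$.

Apart from finitely many $z$, the count therefore converges to $\#\{j:s^2\varphi_j(w)>\gamma\}$. By monotonicity of the $\varphi_j$, this proves $\sigma_j\to z_j:=\sqrt{T(w_j)}$ in (a) and the upper bound in (b).

For the lower bound, let $v$ be a top right singular vector of $E$. The spectral theorem gives
$$\tfrac12\|V_0^\top v\|^2\le(z-\|E\|)\,\|V_0^\top R_{22}V_0\|\to(z-z_{\rm edge})\,m_2 .$$
Letting $z\downarrow z_{\rm edge}$ shows that $V_0^\top v\to0$. Hence $\sigma_1\ge\|Cv\|\ge\|E\|-o(1)$, which completes (b).

### E.2 Supercritical overlaps

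Let $z>z_{\rm edge}$ differ from all the $z_j$, and put $\Xi=(I-s^2\Phi(w)/\gamma)^{-1}$. Woodbury's identity reads
$$(z-H_{\bar C})^{-1}=R+s_NR\mathbf U(\mathbf J-s_N\mathbf U^\top R\mathbf U)^{-1}\mathbf U^\top R .$$
The middle inverse converges to $\begin{pmatrix}sm_2\Xi&\Xi\\\Xi&sm_1\Xi\end{pmatrix}$. By E.1, $z$ stays away from the spectrum of $H_{\bar C}$, so we may replace $\bar C$ by $C$. With $R^C=(z-H_C)^{-1}$,
$$u_0^\top R^C_{11}u_0\to f_x:=\frac wz\Big(\Psi+\frac{s^2}\gamma\Phi^\times\Xi\,\Phi^{\times\top}\Big),\qquad V_0^\top R^C_{22}V_0\to f_y:=\frac z{\gamma w}\,\Xi.\tag{9}$$

Suppose that $\varphi_j(w_j)$ is simple. By E.1, the other eigenvalues of $H_C$ stay a fixed distance from $z_j$, so their contribution to $R^C$ is bounded near $z_j$. The eigenvector for $\sigma_j$ is $(\hat u_j;\hat v_j)/\sqrt2$. Consequently, the two quantities in (2) converge to the limits of $2(z-z_j)f_x$ and $2(z-z_j)f_y$ as $z\downarrow z_j$.

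Since $\varphi_j'(w_j)=x^\top\Phi'x<0$,
$$2(z-z_j)\sim\frac{T'(w_j)}{z_j}(w-w_j),\qquad (w-w_j)\,\Xi\to\frac\gamma{s^2}\,\frac{xx^\top}{-x^\top\Phi'x}.$$
Substituting in (9) and using $\gamma/s^2=x^\top\Phi x$ gives (2).

### E.3 The subcritical and critical regimes

Assume that $\theta<\theta_c$, or that the edge is regular and $\theta=\theta_c$. Since $\sigma_1\to z_{\rm edge}$, the matrix $R^C$ is eventually positive definite for each $z>z_{\rm edge}$. Keeping only its top eigenvector gives
$$\limsup R_x^2\le2(z-z_{\rm edge})f_x,\qquad \limsup R_y^2\le2(z-z_{\rm edge})\|f_y\|.\tag{10}$$

Positivity in (8) gives $\|\Phi^\times\|^2\le\Psi\varphi_1$, and hence $f_x\le(w/z)\Psi\|\Xi\|$. Monotonicity of $w\varphi_1(w)$ gives
$$\|\Xi\|\le\Big(1-\frac{\theta^2}{\theta_c^2}\,\frac{w_R}w\Big)^{-1}.$$

If $\theta<\theta_c$, then $\|\Xi\|$ is bounded, and $z-z_{\rm edge}=O(w-w_R)$ because $T'\le\gamma$. Letting $w\downarrow w_R$ in (10) proves the first two claims of (c).

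At a regular edge, $\Psi$ is bounded, $z-z_{\rm edge}=O((w-w_R)^2)$ and $\|\Xi\|\le w/(w-w_R)$. Both bounds in (10) then vanish for every $\theta\le\theta_c$.

### E.4 Uniformity

Under the hypotheses of (d), the curves are continuous above $\theta_c$. They tend to zero as $\theta\downarrow\theta_c$, because $T'(w_R)=0$.

Weak convergence of the measures in (8) gives $\|a\|^2\to n>0$ and $u_0^\top a\to p$. As $w\to\infty$, we have $w\Phi\to n$, $-w^2\Phi'\to n$ and $w\Phi^\times\to p$. So $(F_x,F_y)\to(p^2/n,1)$ as $\theta\to\infty$.

If $\theta_N\to\infty$, then $C/s_N=aV_0^\top+o(1)$. The leading term has rank one and norm bounded below, so the overlaps also tend to $(p^2/n,1)$.

The overlaps thus converge along every sequence $\theta_N$ with a limit in the compact set $[0,\infty]$, and the limiting curves are continuous there. This is uniform convergence, and it completes the proof of Theorem 3.4. $\square$

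## Appendix F. The explicit designs

### F.1 Proof of Theorem 4.1 and Corollary 4.2

Let $\xi^2=W(y)$ with $0<y<y_G$, so that $y$ decreases in $\xi$. Put $h_j=(1-(1-\rho)\ell_jy)^{-1}$, and let $D$ be the diagonal matrix equal to $h_j$ on block $j$. Then $U^\top DU=hI$. Define
$$L^{-1}=\begin{pmatrix}\xi D^{-1}&-P\\-P^\top&\xi^{-1}(y^{-1}+\rho h)I\end{pmatrix}.$$
The Schur complement of the upper block is $(\xi y)^{-1}I$. So $L\succ0$, with
$$L_{22}=\xi yI,\qquad L_{21}=\sqrt\rho\,yU^\top D,\qquad L_{11}=\xi^{-1}(D+\rho yDUU^\top D).\tag{11}$$

**The defect.** It is diagonal. At a sample in block $j$, its entry is
$$\xi/h_j+(1-\rho)\ell_j\xi y-\xi+o(1)=o(1).$$
For a feature $i$, the sum of $U_{ki}^2$ over block $j$ is $\beta_j$. Using $h_j'=(1-\rho)\ell_jh_j^2$, the corresponding entry of $\mathcal S[L]$ is
$$\frac{1-\rho}\xi\sum_j\beta_j(h_j+\rho y\ell_jh_j^2)+o(1)=\frac{(1-\rho)h+\rho yh'}\xi+o(1).$$
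The defect there is $W(y)/\xi-\xi+o(1)=o(1)$. All errors are uniform in the index.

**Monotonicity and the edge.** The upper block of $L^{-1}$ increases in $\xi$. So does the lower block, since it equals $\big(\xi-((1-\rho)h+\rho yh')/\xi\big)I$. The function $\xi y$ has unbounded slope as $y\uparrow y_G$. Lemma C.2 gives $\xi_N^2\to W(y_G)$ and $M-L\to0$. Inserting $B=Uu_0$ in (11) gives (3).

We have $d\psi/dy>0$ at $y_G$, while $dW/dy\uparrow0$ there. So $T'(w)\to-\infty$ as $w\downarrow w_G$, and the edge is regular.

**The ceiling.** Equations (2) and (3) give
$$F_x=\frac{wT'(w)}{T(w)}\cdot\frac{\rho\,\big[1-y^2((1+\rho)h'+\rho yh'')\big]}{\rho+(1+2\rho yh)\,h'/h^2}.$$
The first factor is $T'/(\gamma+\psi)$, which increases to $1$ with $w$. In the second factor, the numerator is positive and strictly decreasing in $y$. Cauchy–Schwarz gives $hh''\ge2h'^2$, so $h'/h^2$ and the denominator are nondecreasing in $y$. As $\theta$ increases, $y$ decreases to $0$. Thus $F_x$ increases strictly to $\rho/(\rho+h'(0))=\kappa$.

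**Equal leverage.** Take one block with $\beta_1=1$ and $\ell_1=c$. Then $yh=\omega/q$ and $yh'=\omega(1+\omega)$, which turns (3) into (4). Also $\|a\|^2\to\lim_{w\to\infty}w\Phi=\rho+q$. After normalizing $a$, the functions (4) are the scalar system of [1], with $\alpha_x=1/c$. Theorem 3.3 gives both parts of the assumption made there: the bound on $\lambda_{\max}(G)$ and convergence on complex neighborhoods. $\square$

### F.2 Proof of Theorem 4.3

Let $L$ be the matrix (11) for one block with leverage parameter $c$. The first sample contributes $O(\varepsilon_N^2)$ to each feature entry of $\mathcal S[L]$. The computation in F.1 therefore gives the defect
$$g\,e_1e_1^\top+o(1),\qquad g=(1-\rho)(\ell-c)\xi y .$$

Put $\tilde L^{-1}=L^{-1}-g\,e_1e_1^\top$. By (11), $g\,e_1^\top Le_1$ converges to the left side of (5). Hence, for $\omega<\min(\omega_\ell,\omega_G)$ with $\omega_G=h(y_G)-1$, and for large $N$,
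$$\tilde L=L+\frac{g\,Le_1e_1^\top L}{1-g\,e_1^\top Le_1}\succ0 .$$
This family decreases in $\xi$, because $L$ and $\xi y$ do. The correction is positive semidefinite with bounded trace, so its image under $\mathcal S$ is $O(\varepsilon_N^2)$. The defect of $\tilde L$ thus tends to zero.

Both $e_1^\top L(B;0)$ and $e_1^\top L(0;u_0)$ are $O(|B_1|)=o(1)$. So the correction changes none of the four limiting functionals.

If $\omega_\ell<\omega_G$, the limit of $e_1^\top\tilde Le_1$ diverges as $\omega\uparrow\omega_\ell$. Otherwise, testing on $(0;u_0)$ gives $\xi y$, which has unbounded slope at $\omega_G$. Lemma C.2 shows that $w_G$ is the value of $W$ in (4) at $\min(\omega_\ell,\omega_G)$, and that (4) holds above it.

If $\omega_\ell>\omega_R$, then $w_R$ is unchanged and regular, and Theorem 3.4(d) applies. If $\omega_\ell<\omega_R$, then $w_R=w_G$ has coordinate $\omega_\ell$, with $T'(w_G+)>0$ and $\Psi=y$ bounded. Theorem 3.4(a) and (c) give the result. $\square$

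**Existence.** Let $U'$ consist of $D_x$ normalized columns of a Hadamard matrix of order $N-1$. By Hoeffding's inequality, some normalized sign vector $x$ has $\|U'x\|_\infty\to0$. Set
$$U=\begin{pmatrix}\sqrt\ell\,x^\top\\U'\big(I-(1-\sqrt{1-\ell})xx^\top\big)\end{pmatrix}.$$
Then $U^\top U=I$ and $\sqrt N\|U\|_{\max}=O(1)$. The first leverage is $\ell$, and the others are $D_x/(N-1)-\ell(U'x)_k^2$. A second application of Hoeffding's inequality gives a normalized sign vector $u_0$ with $\|Uu_0\|_\infty\to0$.

### F.3 Proof of Theorem 4.4

By Lemmas B.1 and B.2,
$$S_x\odot X_\star/\sqrt{N\rho_x}=A+o_P(1),\qquad A=\sqrt t\,bu_0^\top+\Theta .$$
Here $A$ satisfies Assumption 3.1 with $\Sigma_{ki}=1/N$ and $B=b$. The same lemmas give $\|S_y\odot Y_\star\|=O_P(\sqrt N)$. Replacing the design by $A$ thus changes $C$ by $o_P(1)$, which Appendix E allows.

For $0<\omega<\omega_G=\min(c^{-1/2},1/t)$, put
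$$\xi^2=\frac{(1+\omega)(1+c\omega)}\omega,\qquad g_1=\frac{1+c\omega}\xi,\qquad g_2=\frac{1+\omega}\xi .$$
Then $g_1g_2=\omega$ and $g_1^{-1}+cg_2=g_2^{-1}+g_1=\xi$. Both $g_1$ and $g_2$ decrease in $\xi$.

Define $L^{-1}=\operatorname{diag}(g_1^{-1}I,g_2^{-1}I)-H_P$. On the span of $(b;0)$ and $(0;u_0)$,
$$L=\frac1{1-t\omega}\begin{pmatrix}g_1&\sqrt t\,\omega\\\sqrt t\,\omega&g_2\end{pmatrix}\succ0 .$$
On the orthogonal complement, $L=\operatorname{diag}(g_1I,g_2I)$. The defect therefore tends to zero. At $\omega_G$, either $L$ diverges or $g_1$ has unbounded slope. Lemma C.2 identifies $w_G$ with $\omega_G$ and gives
$$\psi=c\omega,\qquad \Phi=\frac{(c+t)\omega}{1-t\omega},\qquad \Phi^\times=\frac{\sqrt t\,\omega}{1-t\omega},\qquad T=\xi^2(\gamma+c\omega).$$
Differentiating,
$$\frac{dT}{d\omega}=-\frac\gamma{\omega^2}\Delta_0(\omega),\qquad \Delta_0(\omega)=1-\frac{c(1+c+\gamma)\omega^2+2c^2\omega^3}\gamma .$$

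The positive root $\omega_1$ of $\Delta_0$ is below $c^{-1/2}$. The equation $s^2\Phi=\gamma$ has the root $\omega=\gamma/\zeta<1/t$. There are two cases.

- If $\omega_1<1/t$, the edge is regular, and $\theta>\theta_c$ exactly when $\gamma/\zeta<\omega_1$.
- If $\omega_1\ge1/t$, then $w_R=w_G$ and $\theta_c=0$, and $\gamma/\zeta<\omega_1$ for every $\theta>0$.

Since $\Delta=\max\{0,\Delta_0(\gamma/\zeta)\}$, Theorem 3.4(c) covers the case $\Delta=0$. If $\Delta>0$, then (2) gives, at $\omega=\gamma/\zeta$,
$$R_x^2\to\frac{\gamma\Delta}{\gamma+c\omega}\,\frac t{c+t},\qquad R_y^2\to\frac{\Delta\,(1-t\omega)}{(1+\omega)(1+c\omega)}.$$
The identities $1-t\omega=s^2(c+t)/\zeta$ and $\zeta+c\gamma=(t+c)(s^2+\gamma)$ yield the stated formulas. $\square$

## Appendix G. Limitations

The results are first-order limits. Theorem 3.4(d) covers every sequence approaching $\theta_c$, but it gives neither rates nor fluctuations. At an irregular edge, we do not determine the overlaps at $\theta=\theta_c$, or the subcritical design overlap when the condition on $\Psi$ fails. Formula (2) requires a simple outlier.

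Design retention may vary by entry, but the observed design entries must be independent and the response retention is homogeneous. Missingness that depends on the response, and whitening estimated from incomplete data, are not treated. Outside Section 4, evaluating the curves requires solving (1) numerically.
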